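# Limits to the Decomposition of Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Festa and Vinter gave criteria under which the value of a differential game with several targets is the lower envelope of the single-target values. This paper determines how much of that decomposition survives without their criteria, if groups of $k$ targets and a relative error $\varepsilon$ are allowed. We consider minimum time games in $\mathbb R^n$, $n\ge2$, with bounded Lipschitz dynamics, in which the minimizing player can force progress in every direction at a fraction $c$ of the maximum speed. Groups of $O(\varepsilon^{-(n-\kappa c^{n-1})})$ targets always suffice. For each small $c$ we construct a game that needs groups of at least a constant times $\varepsilon^{-(n-Kc^{n-1})}$ targets, even when the targets are points. Here $\kappa,K>0$ depend only on $n$. The worst-case exponent is therefore $n-\Theta(c^{n-1})$ as $c\to0$. For state independent dynamics, exponents arbitrarily close to $n$ still occur, and no bounded group size gives an exact decomposition for all targets unless the Hamiltonian is convex.

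## 1. Introduction

We study the limits of a decomposition technique for zero-sum differential games. The state $x\in\mathbb R^n$, $n\ge 2$, is driven by two players through the equation
$$\dot x(t)=f(x(t),a(t),b(t))\ \text{ a.e.},\qquad x(0)=x_0 .$$
Open loop policies are measurable functions $a(\cdot)$ and $b(\cdot)$ with values in sets $A$ and $B$. A closed loop policy of the $a$-player is a non-anticipative map $\phi$ from policies $b(\cdot)$ to policies $a(\cdot)$, in the sense of Elliott and Kalton [2]. Given a nonempty closed target $\mathcal T$, the $b$-player minimizes and the $a$-player maximizes the first entry time $\tau=\inf\{t\ge0 : x(t)\in\mathcal T\}$. The upper value is
$$u_{\mathcal T}(x_0)=\sup_\phi\ \inf_{b(\cdot)}\ \tau ,$$
and the associated Hamiltonian is
$$H(x,p)=\max_{b\in B}\min_{a\in A}\{-p\cdot f(x,a,b)\}.$$
Throughout, we assume the following for some $M>0$ and $c\in(0,1]$.

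**(H1):** $A$ and $B$ are compact, $f$ is continuous and is Lipschitz in $x$ uniformly in $(a,b)$, and $|f|\le M$.

**(H2):** $H(x,p)\ge cM|p|$ for all $x$ and $p$.

Suppose that $\mathcal T=\mathcal T_1\cup\dots\cup\mathcal T_m$. Festa and Vinter [4] ask when
$$u_{\mathcal T}(x)=\min_j u_{\mathcal T_j}(x).\tag{1}$$
This identity is classical when $H(x,\cdot)$ is convex. They show that convexity is needed only along the gradients of the minimizing $u_{\mathcal T_j}$, and they give a game in which (1) fails.

When (1) fails, the natural repair is to solve the games for small groups of targets and to accept a small error. Writing $\mathcal T_S=\bigcup_{j\in S}\mathcal T_j$, we ask for
$$\min_{|S|\le k}u_{\mathcal T_S}(x)\ \le\ (1+\varepsilon)\,u_{\mathcal T}(x).\tag{2}$$
The left side is never less than $u_{\mathcal T}(x)$. Let $k(\varepsilon)$ be the least $k$ for which (2) holds for all families of targets and all $x$.

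Covering the reachable set by small balls gives $k(\varepsilon)=O(\varepsilon^{-n})$. Since play ends on the boundary of the target, one might expect $O(\varepsilon^{-(n-1)})$. We show that the first bound is never sharp and that the second is false. Under (H1) and (H2):

- Every game has $k(\varepsilon)=O(\varepsilon^{-(n-\kappa c^{n-1})})$ (Prop. 2.2).
- If $f$ is independent of $x$ and $H$ is not convex, then $k(\varepsilon)$ grows at least like $\log(1/\varepsilon)$ (Prop. 2.3).
- For each small $c$, some game with smooth dynamics has $k(\varepsilon)\ge2^{-n-1}\varepsilon^{-(n-Kc^{n-1})}$ (Prop. 3.3).
- For each small $c$, some game with $f$ independent of $x$ has $k(\varepsilon)\ge2^{-n-1}\varepsilon^{-(n-Kc^{1-1/n})}$ (Prop. 3.4).

All the lower bounds hold already for point targets. Here and below, $\kappa$ and $K$ are positive constants that depend only on $n$ and may change from line to line.

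The closest earlier work concerns exact decompositions. Festa [3] uses the criterion of [4] for parallel computation. Hirsch, Sharpless and Herbert [5] decompose composite reachability tasks under a monotonicity condition. Zhao and Ji [9] bound the number of pursuers that determine the outcome of a simple-motion reach-avoid game under convexity hypotheses, and show that this number can be unbounded without them. We know of no earlier estimate of the growth of $k(\varepsilon)$.

The quantity $n-\kappa c^{n-1}$ is known in geometric function theory, as the bound of Koskela and Rohde [6] for the dimension of the boundary of a $c$-John domain (see also [7]). The volume estimate in Section 2 is a version of their result. Our contribution is its connection with decomposition, and the construction of games that attain it.

## 2. Properties of the Lower Envelope over Groups of Targets

**Definition 2.1.** For given $(f,A,B)$ and $\varepsilon\in(0,1]$, $k(\varepsilon)$ is the least integer $k\ge1$ such that (2) holds for every finite family of nonempty closed sets $\mathcal T_j\subset\mathbb R^n$ and every $x\in\mathbb R^n$.

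The function $k(\cdot)$ is nonincreasing. Neither $k(\cdot)$ nor $c$ changes if we multiply $f$ by a positive constant, translate space, or dilate space and time by a common factor. In this section we may therefore take $M=1$.

We use three standard facts (cf. [1, Ch. VIII]). They also apply from any intermediate time, because fixing $b(\cdot)$ on $[0,t]$ turns $\phi$ into a closed loop policy for the game starting at $x(t)$.

**(F1):** *Against any $\phi$, the $b$-player can steer the state from $x$ to $z$ within any time exceeding $|x-z|/(cM)$. In particular $\operatorname{dist}(x,\mathcal T)\ge cM\,u_{\mathcal T}(x)$.*

Indeed, at a state $y\neq z$, hold a control attaining $H(y,y-z)$ for a time $\vartheta|y-z|/M$. This multiplies the distance to $z$ by at most $1-c\vartheta+O(\vartheta^2)$, uniformly for $|y-z|\le|x-z|$. Repeat, sum the geometric series, and take $\vartheta$ small.

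**(F2):** *If $0<\delta<\operatorname{dist}(x_0,\mathcal T)/M$, then $\inf_{b(\cdot)}u_{\mathcal T}(x(\delta))\le u_{\mathcal T}(x_0)-\delta$ for every $\phi$.*

Otherwise, following $\phi$ up to time $\delta$ and playing nearly optimally afterwards would guarantee more than $u_{\mathcal T}(x_0)$.

**(F3):** *For each $x_0$ and $\delta>0$ there is a finite set $Z\subset\mathcal T$ with $u_Z(x_0)\le u_{\mathcal T}(x_0)+\delta$.*

Only a bounded part of $\mathcal T$ can be reached by time $u_{\mathcal T}(x_0)+\delta$. Take a fine net of that part and apply (F1).

**Proposition 2.2.** *Assume (H1) and (H2). There are $\kappa=\kappa(n)>0$ and $C=C(n,c)$ such that*
$$k(\varepsilon)\le C\,\varepsilon^{-(n-\kappa c^{n-1})}\qquad\text{for all }\varepsilon\in(0,1].$$

**Comments.**

(i): The bound does not involve the number or shape of the targets, or the Lipschitz constant of $f$. As in (1), the minimizing group depends on the initial state.

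(ii): The saving over $\varepsilon^{-n}$ arises because a well-played trajectory stays at a distance from $\mathcal T$ proportional to the time remaining. Its endpoint is thus approached through a target-free twisted cone, and such endpoints cannot fill a volume.

**Proof of Prop. 2.2.** We may assume that $\varepsilon\le c/4$ and $x_0\notin\mathcal T$. After a dilation we may also assume that $u_{\mathcal T}(x_0)=1$. Write $u=u_{\mathcal T}$, $d=\operatorname{dist}(\cdot,\mathcal T)$ and $\delta=c\varepsilon/4$.

Let $Y$ be the set of points $y$ with $d(y)\le\delta$ for which there is a 1-Lipschitz arc $x:[0,t_*]\to\mathbb R^n$ from $x_0$ to $y$, with $t_*\le2$ and
$$d(x(t))\ge \tfrac c2(t_*-t)-\delta\qquad\text{for }0\le t\le t_*.\tag{3}$$
Let $Y'$ be a maximal $\delta$-separated subset of $Y$. For each point of $Y'$ choose one $\mathcal T_j$ within distance $\delta$ of it, and let $S$ be the set of chosen indices.

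*Step 1: the group $S$ suffices.* Fix $\phi$ and write $x_i=x(i\delta)$. As long as $d(x_i)>\delta$, (F2) lets the $b$-player achieve
$$u(x_{i+1})\le u(x_i)-\frac{\delta}{1+\varepsilon/2}.$$
This procedure stops at a time $t_*\le1+\varepsilon/2$ with $d(x(t_*))\le\delta$. By (F1),
$$d(x_i)\ge c\,u(x_i)\ge \tfrac c2(t_*-i\delta),$$
which implies (3). So $x(t_*)\in Y$, and hence $\operatorname{dist}(x(t_*),\mathcal T_S)\le2\delta$. Applying (F1) again gives
$$u_{\mathcal T_S}(x_0)\le1+\varepsilon/2+2\delta/c=1+\varepsilon .$$

*Step 2: the size of $Y'$.* Put $r_i=c2^{-i}$, and let $J\ge0$ be the largest integer with $r_J\ge4\varepsilon$. Then $\delta\le cr_i/16$ for $0\le i\le J$. Define
$$w_i(z)=\begin{cases}(cr_i/d(z))^{n-1}&\text{if }d(z)\ge cr_i/32,\\0&\text{otherwise.}\end{cases}$$
Summing a geometric series gives $\sum_iw_i\le2\cdot32^{n-1}$ everywhere.

Take $y\in Y$, $i\le J$ and $\rho\in[r_i/4,r_i/2]$. Since $|x_0-y|\ge c-\delta\ge\rho$, the arc leading to $y$ contains a point $z$ with $|z-y|=\rho$. By (3) and $d(y)\le\delta$,
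$$cr_i/16\le d(z)\le2\rho .$$
On the sphere of radius $\rho$ about $y$, the points within $d(z)/2$ of $z$ form a cap of area at least $\kappa\,d(z)^{n-1}$. On this cap $cr_i/32\le d\le\frac32d(z)$. The integral of $w_i$ over the sphere is therefore at least $\kappa(cr_i)^{n-1}$. Integrating in $\rho$ gives
$$\int_{|z-y|<r_i}w_i(z)\,dz\ \ge\ \kappa c^{n-1}r_i^n .\tag{4}$$

Let $Y_i$ be the open $r_i$-neighbourhood of $Y$, and let $v_i$ be its volume. Take a maximal $2r_i$-separated subset of $Y$. The open balls of radius $r_i$ about its points are disjoint subsets of $Y_i$, and those of radius $3r_i$ cover $Y_i$. So (4) yields $\int_{Y_i}w_i\ge\kappa c^{n-1}v_i$. The sets $Y_i$ decrease and $\sum_i w_i$ is bounded, so
$$\vartheta\sum_{j=i}^Jv_j\le v_i\quad(0\le i\le J),\qquad\text{where }\vartheta=\kappa c^{n-1}\in(0,1).$$
Each tail sum $\sum_{j=i}^Jv_j$ is thus at most $1-\vartheta$ times the preceding one. Consequently $v_J\le2^{-\vartheta J}v_0/\vartheta$.

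Finally, $Y_0$ lies in a ball of radius 3, and $2^{-J}<8\varepsilon/c$. The open balls of radius $\delta/2$ about the points of $Y'$ are disjoint subsets of $Y_J$. Hence $|S|\le|Y'|\le C\varepsilon^{\vartheta-n}$. ∎

The next proposition shows that, for state independent dynamics, groups of bounded size give no exact decomposition valid for all targets beyond the classical convex case.

**Proposition 2.3.** *Assume (H1) and (H2), that $f$ is independent of $x$, and that $H$ is not convex. Then there is $\vartheta\in(0,1)$, depending on the game, such that*
$$k(\varepsilon)\ge\frac{\log(1/(2\varepsilon))}{\log(1/\vartheta)}-1\qquad\text{for all }\varepsilon\in(0,1].$$
*This remains true if only point targets are allowed.*

**Proof.** Since $H$ is positively homogeneous and positive away from the origin, the closed set $\{H\le1\}$ is not convex. So there are $p,p_1,p_2$ and $\Lambda>1$ with
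$$H(p)=1,\qquad H(p_1)\le1,\qquad H(p_2)\le1,\qquad\tfrac12(p_1+p_2)=\Lambda p .$$
By (H2), $|p_1|,|p_2|\le1/c$. Choose $\vartheta\in(0,1)$ with $\Lambda-4\vartheta/c\ge1+\vartheta$. For any vector $p'$, the $a$-player can ensure $p'\cdot\dot x\ge-H(p')$, by using a Borel selection of the minimizers in the definition of $H$.

Take $\mathcal T=\{p\cdot x\le0\}$ and $x_0$ with $p\cdot x_0=1$. A constant control $b$ shows that $u_{\mathcal T}(x_0)\le1$. By (F3) there is a finite $Z\subset\mathcal T$ with $(1+\varepsilon)u_Z(x_0)<1+2\varepsilon$. It suffices to show that $u_{Z'}(x_0)\ge1+2\varepsilon$ whenever $Z'\subset Z$ has $l$ points and $2\varepsilon\le\vartheta^{l+1}$.

The $a$-player begins by ensuring $p\cdot x(t)\ge1-t$. Put $t_i=1-\vartheta^i$, and let $Z_i$ consist of the points of $Z'$ within distance $\vartheta^i+2\varepsilon$ of $x(t_i)$. No other point of $Z'$ can be reached by time $1+2\varepsilon$. The sets $Z_i$ decrease, so $Z_i=Z_{i+1}$ for some $i\le l$. For that $i$,
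$$Z_i=\emptyset\quad\text{or}\quad\operatorname{diam}Z_i\le2(\vartheta^{i+1}+2\varepsilon)\le4\vartheta^{i+1}.$$

Consider the first $i$ for which $Z_i$ is empty or has diameter at most $4\vartheta^{i+1}$. Then $i\le l$, and the $a$-player can recognize this index at time $t_i$. If $Z_i=\emptyset$ there is nothing more to do.

Otherwise pick $z\in Z_i$. Since $p\cdot(x(t_i)-z)\ge\vartheta^i$, some $p'\in\{p_1,p_2\}$ satisfies $p'\cdot(x(t_i)-z)\ge\Lambda\vartheta^i$. Hence
$$p'\cdot(x(t_i)-z')\ge(\Lambda-4\vartheta/c)\vartheta^i\ge\vartheta^i+2\varepsilon\qquad\text{for all }z'\in Z_i .$$
From time $t_i$ on, the $a$-player ensures $p'\cdot\dot x\ge-1$. Then $Z'$ is not reached before time $1+2\varepsilon$. ∎

## 3. Games Requiring Many Targets

Both games in this section are built on a binary tree of paths whose endpoints nearly fill a box. The $a$-player, or evader, can keep the state in a thin tube around any one path. The $b$-player, or pursuer, therefore needs a separate target in every tube.

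**The tree.** Index the coordinates and the unit vectors $e_j$ by integers modulo $n$. Let $\mathbf 1=(1,\dots,1)$, and call $h(x)=\mathbf 1\cdot x$ the *height* of $x$. Put
$$\lambda=2^{-1/n},\qquad L=\frac3{1-\lambda},\qquad t_j=L(1-\lambda^j).$$
Thus $\lambda>0.7$ and $t_{j+1}-t_j=3\lambda^j$. For an integer parameter $q$, put
$$W=\frac{2^{-q}}{3L},\qquad\mu=\frac W{20L},\qquad P=n\,2^{-(q-1)(n-1)} .$$
We always take $q$ so large that $nqP\le\frac14$ and $nW\le\frac12$.

Fix $N\ge1$ and consider words $\omega=(\omega_0,\dots,\omega_{N-1})\in\{0,1\}^N$. A block of $nq$ consecutive letters splits into $n$ classes of $q$ letters, according to position modulo $n$. Call $\omega$ *admissible* if, in every such block, at least two classes contain both a 0 and a 1.

For $s\in[-L,L]$ define
$$g_\omega(s)=\sum_{j<N}\omega_j\min\{\lambda^j,(s-t_j-\lambda^j)_+\}\,e_j,\qquad\gamma_\omega(s)=Ws\mathbf 1+g_\omega(s),\qquad h_\omega(s)=h(\gamma_\omega(s)).$$
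The path $\gamma_\omega$ drifts with velocity $W\mathbf 1$. If $\omega_j=1$, it has the additional velocity $e_j$ during the middle third of $[t_j,t_{j+1}]$. All its coordinates increase, so
$$\max\{\,nW|s-s'|,\ |\gamma_\omega(s)-\gamma_\omega(s')|\,\}\le|h_\omega(s)-h_\omega(s')| .\tag{5}$$
The *stage* of $s\ge0$ is the largest $j\le N$ with $t_j\le s$. The *tube* of an admissible word $\omega$ is the compact set
$$V_\omega=\{x:\ h(x)=h_\omega(s)\text{ and }|x-\gamma_\omega(s)|\le\mu(L-s)\text{ for some }s\in[-L,L]\}.$$

The following lemma is proved in the appendix.

**Lemma 3.1.**

*(a): There are at least $(2-4P)^N$ admissible words.*

*(b): If admissible words $\omega,\omega'$ first differ at position $i$, then $h<h_\omega(t_i)+2nW\lambda^i$ on $V_\omega\cap V_{\omega'}$.*

For the rest of this section all words are admissible. Since $h_\omega(t_{i+1})\ge h_\omega(t_i)+3nW\lambda^i$, part (b) has the following consequence for each $\omega$ and each $j\le N$.

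**(S):** *Within $\{h\ge h_\omega(t_j)\}$, the tubes of the words sharing the first $j$ letters of $\omega$ are disjoint from the tubes of all other words.*

**Lemma 3.2.** *Assume (H1) and (H2). Suppose that for each $\omega$ there are an open set $U_\omega\subset V_\omega$ and a closed loop policy that keeps the state, started at $0$, in $U_\omega$ for $0\le t<L$. Put*
$$\Omega=\bigcup_\omega\big(U_\omega\cap\{h<h_\omega(t_N)\}\big),\qquad\mathcal T=\mathbb R^n\setminus\Omega .$$
*If $u_{\mathcal T}(0)\le(1-\varepsilon)L$, then $k(\varepsilon)\ge(2-4P)^N$, even if only point targets are allowed.*

**Proof.** A point of $\mathcal T\cap U_\omega$ has height at least $h_\omega(t_N)$, so by (S) it lies in no other tube. By (F3) there is a finite $Z\subset\mathcal T$ with $(1+\varepsilon)u_Z(0)<L$. If $Z'\subset Z$ has fewer points than there are admissible words, then $Z'$ misses some $U_\omega$, and so $u_{Z'}(0)\ge L$. Now apply Lemma 3.1(a). ∎

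Suppose that, for some $\varrho\in(0,\lambda]$, we have $k(\varrho^N/2)\ge(2-4P)^N$ for every $N\ge1$. Then
$$k(\varepsilon)\ge2^{-n-1}\varepsilon^{-\sigma}\quad\text{for all }\varepsilon\in(0,1],\qquad\text{where }\sigma=\frac{\log(2-4P)}{\log(1/\varrho)}\le n .\tag{6}$$
This is trivial for $\varepsilon>\frac12$. Otherwise choose $N\ge0$ with $\varrho^{N+1}<2\varepsilon\le\varrho^N$, and note that $k(\varepsilon)\ge\frac12\varrho^{-\sigma(N+1)}\ge\frac12(2\varepsilon)^{-\sigma}$.

**The pursuer's controls.** In both games, $B$ is the closed unit ball of $\mathbb R^n$ together with one isolated point $*$. We take $M=2$, $\beta=2c$ and
$$f(x,a,b)=\beta b\qquad\text{for }b\ne * .$$
The pursuer can thus move the state slowly in any direction, or play $*$ and let the evader steer. Hypothesis (H2) holds. So does the Isaacs condition, since both orders of optimization give $\max\{\beta|p|,\min_a(-p\cdot f(x,a,*))\}$. We shall choose $q$ so that
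$$\beta\le\frac{\mu}{8\sqrt n}.\tag{7}$$

### 3.1 A Game With State Dependent Speed

Let
$$A=\{a\in\mathbb R^n: a_i\ge0\text{ for all }i,\ h(a)=1\},\qquad f(x,a,*)=v(x)\,a ,$$
where $v:\mathbb R^n\to[0,2]$ is to be chosen.

**Proposition 3.3.** *There are $c_0,K>0$, depending only on $n$, with the following property. For each $c\in(0,c_0]$ there is a smooth Lipschitz function $v$ for which this game satisfies (H1), (H2) and*
$$k(\varepsilon)\ge2^{-n-1}\varepsilon^{-(n-Kc^{n-1})}\qquad\text{for all }\varepsilon\in(0,1].$$
*This remains true if only point targets are allowed.*

**Comment.** Together with Prop. 2.2, this shows that the supremum of
$$\limsup_{\varepsilon\to0}\frac{\log k(\varepsilon)}{\log(1/\varepsilon)},$$
over all games satisfying (H1) and (H2) with a given $c\le c_0$, lies between $n-Kc^{n-1}$ and $n-\kappa c^{n-1}$.

**Proof of Prop. 3.3.** Let $q$ be the largest integer for which (7) holds. For small $c$ it is large enough for the construction of the tree. Also $2^{-q}\le Kc$, so $P\le Kc^{n-1}$. We first fix $N$.

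*Step 1: a clock on the tubes.* Choose a smooth function $\chi:[0,1+3nW]\to[\frac12,\frac1{nW}]$ with integral 3 that equals $\frac1{nW}$ on $[0,2nW]$ and near the right endpoint. This is possible because $[0,2nW]$ contributes 2 to the integral, and the remaining interval has length between 1 and $\frac32$.

Define a smooth function $\theta_\omega:\mathbb R\to\mathbb R$ by $\theta_\omega(0)=0$ and
$$\theta_\omega'(z)=\begin{cases}\chi\big(\lambda^{-j}(z-h_\omega(t_j))\big)&\text{if }h_\omega(t_j)\le z\le h_\omega(t_{j+1}),\ j<N,\ \omega_j=1,\\[2pt] 1/(nW)&\text{otherwise.}\end{cases}$$
The increasing function $s\mapsto\theta_\omega(h_\omega(s))$ fixes $t_0,\dots,t_N$, and it is the identity on $[-L,0]$ and on $[t_N,L]$. Since $L-t_j\le2(L-t_{j+1})$, it follows that
$$L-\theta_\omega(h_\omega(s))\le2(L-s).\tag{8}$$

If $\omega$ and $\omega'$ first differ at $i$, then $\theta_\omega=\theta_{\omega'}$ up to height $h_\omega(t_i)+2nW\lambda^i$. By Lemma 3.1(b), $\theta_\omega\circ h$ and $\theta_{\omega'}\circ h$ agree near every point of $V_\omega\cap V_{\omega'}$. So the formulas
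$$\Theta(x)=\theta_\omega(h(x)),\qquad v_N(x)=1/\theta'_\omega(h(x))\qquad(x\in V_\omega)$$
define functions on $\bigcup_\omega V_\omega$ that are locally restrictions of smooth functions. By a partition of unity, extend $v_N$ to a smooth compactly supported function with values in $[0,2]$. In Steps 2 and 3 we assume only that $v=v_N$ on the tubes.

*Step 2: the evader can stay in any tube.* Let $U_\omega$ be the open set defined like $V_\omega$, but with $s\in(-L,L)$ and $|x-\gamma_\omega(s)|<\mu(L-s)$. Given $b(\cdot)$, let $z(\cdot)$ solve
$$z(0)=0,\qquad\dot z=1/\theta_\omega'(z)\ \text{ when }b=*,\qquad\dot z=\beta h(b)\ \text{ otherwise.}$$
Let $\ell(t)$ be the measure of $\{t'\le t: b(t')\neq*\}$. The derivative of $\theta_\omega(z(t))$ is 1 when $b=*$. Otherwise its modulus is at most $\sqrt n\beta/(nW)\le\frac12$. Therefore
$$-t/2\le\theta_\omega(z(t))\le t-\ell(t)/2 .$$
For $t<L$ it follows that $z(t)=h_\omega(s(t))$ for some $s(t)\in(-L,L)$. By (8), $\ell(t)<4(L-s(t))$.

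Let $a(t)\in A$ be the right derivative of $\gamma_\omega$ at $s(t)$, divided by the sum of its coordinates. This defines a closed loop policy. Let $x(\cdot)$ start at 0, with velocity $a/\theta'_\omega(z)$ when $b=*$ and velocity $\beta b$ otherwise. Then $h(x(t))=z(t)$.

The derivative of $x(t)-\gamma_\omega(s(t))$ vanishes a.e. when $b=*$. By (5), its norm is at most $(1+\sqrt n)\beta$ otherwise. Using (7),
$$|x(t)-\gamma_\omega(s(t))|\le2\sqrt n\,\beta\,\ell(t)<\mu(L-s(t)).$$
Thus $x(t)\in U_\omega$ for $t<L$. In particular $v(x(t))=1/\theta_\omega'(z(t))$, so $x(\cdot)$ is the state trajectory.

*Step 3: the pursuer can finish early.* Define $\Omega$ and $\mathcal T$ as in Lemma 3.2, and let $b\equiv*$. While the state is in $\Omega$,
$$\frac d{dt}\Theta(x(t))=h(a(t))=1,$$
whatever the evader does. Since $\Theta(0)=0$ and $\Theta<t_N$ on $\Omega$, we get $u_{\mathcal T}(0)\le t_N=(1-\lambda^N)L$. Lemma 3.2 now gives $k(\lambda^N/2)\ge(2-4P)^N$.

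*Step 4: one game for all $N$.* Put
$$v(x)=\sum_{N\ge1}v_N\big((x-x_N)/R_N\big).$$
Here $R_N$ is so large that the $N$th term is 1-Lipschitz, and the $x_N$ are chosen so that the supports are at mutual distance at least 1. Then $v$ is smooth and Lipschitz, with values in $[0,2]$.

For each $N$, a translation and a dilation of space and time turn this game into one to which Steps 2 and 3 apply. These operations do not change $k(\cdot)$. So (6) holds with $\varrho=\lambda$, and
$$\sigma=n\log_2(2-4P)\ge n-Kc^{n-1}.\qquad∎$$

### 3.2 A Pursuit/Evasion Game With Simple Motion

The preceding game has the tree built into its dynamics. We now show that the targets alone can produce exponents close to $n$. Let
$$A=\operatorname{co}\{0,e_1,\dots,e_n\},\qquad f(x,a,*)=W\mathbf 1+a ,\qquad q=\lceil\tfrac1n\log_2(1/c)\rceil .$$

**Proposition 3.4.** *There are $c_0,K>0$, depending only on $n$, such that for each $c\in(0,c_0]$ this game satisfies (H1), (H2) and*
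$$k(\varepsilon)\ge2^{-n-1}\varepsilon^{-(n-Kc^{1-1/n})}\qquad\text{for all }\varepsilon\in(0,1].$$
*This remains true if only point targets are allowed.*

**Comments.**

(i): Consider the pursuit/evasion game $\dot x=a-b$ in relative coordinates. Let the evader's velocity set be the simplex $A$. Let the pursuer's velocity set be the convex hull of the point $-W\mathbf 1$ and the closed $\beta$-neighbourhood of $A$. This game has the same Hamiltonian as ours, namely
$$H(p)=\max\{\beta|p|,\ -W\mathbf 1\cdot p-\max_{a\in A}p\cdot a\}.$$
By the characterization of the value as the unique viscosity solution of the Hamilton–Jacobi–Isaacs equation [1, Ch. VIII], it has the same values and hence the same $k(\varepsilon)$.

(ii): Among state independent games, the worst-case exponent lies between $n-Kc^{1-1/n}$ and $n-\kappa c^{n-1}$. It therefore tends to $n$ as $c\to0$, but we have not determined the exact rate for this subclass.

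**Proof of Prop. 3.4.** Put $\zeta=2\beta/W$. Since $2^{-q}$ is comparable to $c^{1/n}$,
$$P+\zeta\le Kc^{1-1/n}.\tag{9}$$
For small $c$, the parameter $q$ is large enough for the construction of the tree, (7) holds, and $\zeta\le\frac12$. Fix $N$ and let
$$U_\omega=\{x:\ |x-\gamma_\omega(s)|<\beta(L-s)\text{ for some }s\in[0,L)\}.$$

*Step 1: the sets $U_\omega$ are as required in Lemma 3.2.* Take $x$ and $s$ as in this definition. Then $|h(x)-h_\omega(s)|\le\sqrt n\beta(L-s)$. By (5), $h(x)=h_\omega(\tilde s)$ for some $\tilde s$ with $|\tilde s-s|\le(L-s)/2$, and
$$|x-\gamma_\omega(\tilde s)|\le(1+\sqrt n)\beta(L-s)\le\mu(L-\tilde s).$$
So $U_\omega\subset V_\omega$.

Let $s(t)$ be the measure of $\{t'\le t:b(t')=*\}$, and let the evader play the right derivative of $g_\omega$ at $s(t)$. For $t<L$,
$$|x(t)-\gamma_\omega(s(t))|\le\beta(t-s(t))<\beta(L-s(t)),$$
so the state stays in $U_\omega$.

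Define $\Omega$ and $\mathcal T$ as in Lemma 3.2. We shall prove that
$$u_{\mathcal T}(0)\le L-\eta,\qquad\text{where }\eta=\tfrac12L(\lambda e^{-3\zeta})^N.\tag{10}$$
Given (10), Lemma 3.2 yields (6) with $\varrho=\lambda e^{-3\zeta}$. Then $\sigma\ge n-K(P+\zeta)$, and (9) completes the proof.

The difficulty in (10) is that the evader can gain time by cutting the corners of the tree. We show that his advantage grows by a factor of at most $e^{3\zeta}$ per stage.

*Step 2: a trajectory to examine.* Suppose that some $\phi$ guarantees more than $L-\eta$. Let $x(\cdot)$ be the trajectory it produces against $b\equiv*$. Every coordinate of $x(\cdot)$ increases at rate at least $W$, so the entry time $\tau$ is finite. By assumption $\tau>L-\eta$. The pursuer could switch at any time to the policy of (F1), and therefore
$$t+\operatorname{dist}(x(t),\mathcal T)/\beta\ge L-\eta\qquad\text{for }0\le t\le\tau.\tag{11}$$

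Since $x(\tau)\in\overline\Omega$, there are $\omega$ and $s_*\in[0,t_N]$ with $x(\tau)\in V_\omega$ and $h(x(\tau))=h_\omega(s_*)$. Let $J$ be the stage of $s_*$. For $j\le J$, let $\tau_j\le\tau$ be the time at which $h(x(\tau_j))=h_\omega(t_j)$, and put
$$y_j=x(\tau_j)-\gamma_\omega(t_j),\qquad\rho_j=L-t_j=L\lambda^j,\qquad\xi_j=\eta+\tau_j-t_j .$$
Note that $y_j$ is orthogonal to $\mathbf 1$, and that $\xi_0=\eta$.

*Step 3: leaving the path brings the target closer.* We claim that
$$\operatorname{dist}(x(\tau_j),\mathcal T)\le\beta\rho_j-|y_j|/2\qquad\text{for }j\le J.\tag{12}$$
Since $\beta\le|W\mathbf 1|/2$ and $n\ge2$, there is a unit vector $\nu$ with $\nu\cdot W\mathbf 1=\beta$ and $\nu\cdot y_j\ge|y_j|/2$. Put
$$r=\min\{\operatorname{dist}(x(\tau_j),\mathcal T),\,2\beta\rho_j\},\qquad z=x(\tau_j)+r\nu .$$

The arc $x([\tau_j,\tau])$ and the segment from $x(\tau_j)$ to $z$ together form a connected subset of $\overline\Omega\cap\{h\ge h_\omega(t_j)\}$ that meets $V_\omega$. The tubes are closed and finite in number. So by (S), this set meets only tubes of words that share the first $j$ letters of $\omega$. For one such word $\omega'$ and some $s\in[0,L]$ we therefore have
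$$|z-\gamma_{\omega'}(s)|\le\beta(L-s).$$

Comparing heights and using (5),
$$nW|s-t_j|\le\sqrt n\,\big(\beta(L-s)+r\big)\le\sqrt n\,\beta\,(3\rho_j+|s-t_j|).$$
By (7), this gives $|s-t_j|\le6\beta\rho_j/W\le\lambda^j$. In this range the path only drifts, so $\gamma_{\omega'}(s)=\gamma_\omega(t_j)+(s-t_j)W\mathbf 1$. Hence
$$\nu\cdot y_j+r=\nu\cdot(z-\gamma_\omega(t_j))\le\beta(L-s)+\beta(s-t_j)=\beta\rho_j .$$
In particular $r<2\beta\rho_j$. So $r=\operatorname{dist}(x(\tau_j),\mathcal T)$, and (12) follows.

*Step 4: the evader's advantage grows slowly.* From (11) and (12) we obtain
$$|y_j|\le2\beta\xi_j\qquad\text{and}\qquad|y_j|\le2\beta\rho_j\le\mu\rho_j .$$
Let $j<J$, and take a coordinate $\alpha\not\equiv j\pmod n$. On $[t_j,t_{j+1}]$, this coordinate of $\gamma_\omega$ increases at rate exactly $W$. The same coordinate of $x(\cdot)$ increases at rate at least $W$. Thus
$$W(\tau_{j+1}-\tau_j)\le W(t_{j+1}-t_j)+|y_j|+|y_{j+1}| .$$
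It follows that $\xi_{j+1}-\xi_j\le\zeta(\xi_j+\xi_{j+1})$. Since $(1+\zeta)/(1-\zeta)\le e^{3\zeta}$ for $0\le\zeta\le\frac12$,
$$\xi_J\le\eta e^{3\zeta N}=\rho_N/2\le\rho_J/2 .$$

The same comparison on $[\tau_J,\tau]$, with $\alpha\not\equiv J$ and $x(\tau)\in V_\omega$, gives
$$W(\tau-\tau_J)\le W(s_*-t_J)+2\mu\rho_J .$$
Finally $s_*\le L-\lambda\rho_J$, so
$$\tau\le s_*+\xi_J-\eta+\frac{\rho_J}{10L}\le L-\eta-\Big(\lambda-\frac12-\frac1{10L}\Big)\rho_J<L-\eta .$$
This contradiction proves (10). ∎

## Appendix: Proof of Lemma 3.1

**(a):** We use a standard counting argument for words that avoid rare blocks (see [8] for a related criterion).

A block violates admissibility only if $n-1$ of its classes are constant. The proportion of such blocks is at most $P$. Let $\pi_l$ be the proportion of admissible words among the words of length $l$. Then $\pi_l=1$ for $l<nq$, and
$$\pi_{l+1}\ge\pi_l-P\,\pi_{l+1-nq}\qquad\text{for }l+1\ge nq .$$
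We show by induction that $\pi_{l+1}\ge(1-2P)\pi_l$. The inductive hypothesis and $nqP\le\frac14$ give
$$\pi_l\ge(1-2P)^{nq-1}\pi_{l+1-nq}\ge\tfrac12\pi_{l+1-nq},$$
and substituting this in the recursion completes the step. Hence $2^N\pi_N\ge(2-4P)^N$.

**(b):** Congruences are modulo $n$. For a coordinate $\alpha$ and $l\ge0$, put
$$\Delta_\alpha(l)=\sum_{l'\ge l,\ l'\equiv\alpha}\lambda^{l'} .$$
Since $\lambda^n=\frac12$, this sum is twice its first term. So $\Delta_\alpha(l)\ge\lambda^{l-1}$, and $\Delta_\alpha(l)$ is an integer multiple of $\Delta_\alpha(l')$ whenever $l'\ge l$. For any word $\omega$ and any $s$ of stage $l$, the definition of $g_\omega$ gives two properties.

- **(A1):** $g_{\omega,\alpha}(t_l)$ is an integer multiple of $\Delta_\alpha(l)$.
- **(A2):** $g_{\omega,\alpha}(s)-g_{\omega,\alpha}(t_l)$ lies in $[0,\Delta_\alpha(l)-\lambda^l]$, and it vanishes if $\alpha\not\equiv l$.

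Suppose that $x\in V_\omega\cap V_{\omega'}$ and $h(x)\ge h_\omega(t_i)+2nW\lambda^i$. Define $s,s'$ by $h(x)=h_\omega(s)=h_{\omega'}(s')$. Since $h_\omega(t_i)=h_{\omega'}(t_i)$, the two words play symmetric roles, and we may assume $s\le s'$. The stages $j,j'$ of $s,s'$ then satisfy $i\le j\le j'$.

Write $g=g_\omega(s)$ and $g'=g_{\omega'}(s')$. Both $\gamma_\omega(s)$ and $\gamma_{\omega'}(s')$ are within $\mu L\lambda^j$ of $x$, so
$$|g-g'-W(s'-s)\mathbf 1|\le W\lambda^j/10 .\tag{13}$$
Since $s'-s\le L\lambda^j$, it follows that
$$|g-g'|_\infty<2^{-q}\lambda^j=\lambda^{j+nq}.\tag{14}$$

*Step 1: the stages are close.* Suppose that $j'\ge j+nq$. In the block $\omega'_j,\dots,\omega'_{j+nq-1}$, some class $\alpha\not\equiv j$ contains a 1 at a position $l_1$ and a 0 at a position $l_0$. Then
$$\lambda^{l_1}\le g'_\alpha-g_{\omega',\alpha}(t_j)\le\Delta_\alpha(j)-\lambda^{l_0}.$$
By (A1), $g'_\alpha$ is at distance more than $\lambda^{j+nq}$ from every multiple of $\Delta_\alpha(j)$. But $g_\alpha$ is such a multiple, by (A1) and (A2). This contradicts (14). So $j'<j+nq$, and (14) gives
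$$|g-g'|_\infty<\lambda^{j'}.\tag{15}$$

*Step 2: the times are close.* Take any $\alpha\not\equiv j$. Then $g_\alpha$ is a multiple of $\Delta_\alpha(j')$. By (A1) and (A2), a multiple of $\Delta_\alpha(j')$ that exceeds $g'_\alpha$ does so by at least $\lambda^{j'}$. Hence (15) forces $g_\alpha\le g'_\alpha$. From (13) we now obtain
$$s'-s\le\lambda^j/10,\qquad|g-g'|_\infty\le W\lambda^j/5 .\tag{16}$$

*Step 3: the branching coordinate.* Relabel the two words as $\omega^0$ and $\omega^1$, according to their letter at position $i$. Label $s^0,s^1,g^0,g^1$ correspondingly. Let $G=g_\omega(t_i)=g_{\omega'}(t_i)$.

If $j>i$, then $g^1_i\ge G_i+\lambda^i$, whereas
$$g^0_i\le G_i+\sum_{i<l\le j',\ l\equiv i}\lambda^l=G_i+\lambda^i-\Delta_i(j'+1)\le G_i+\lambda^i-\lambda^{j'} .$$
This contradicts (15), so $j=i$.

By (16), both $s$ and $s'$ are then less than $t_{i+1}+\lambda^{i+1}$, and therefore $g^0=G$. By (16) again, $g^1_i-G_i\le W\lambda^i/5$, which means that $s^1\le t_i+\lambda^i+W\lambda^i/5$. Hence $s^0\le s^1+\lambda^i/10<t_i+2\lambda^i$, and
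$$h(x)=h_\omega(t_i)+nW(s^0-t_i)<h_\omega(t_i)+2nW\lambda^i .$$
This contradicts the choice of $x$. ∎
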